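# Limits of RIP-Based Near-Oracle Guarantees: Lower Bounds for Subspace-Pursuit and CoSaMP, and the Asymptotic Constant of Iterative Hard-Thresholding under High-Order RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the near-oracle guarantees of Giryes and Elad for Subspace Pursuit (SP), CoSaMP and Iterative Hard-Thresholding (IHT) can be improved. A $K$-sparse vector is measured through a dictionary of $N$ normalized atoms, in white Gaussian noise of variance $\sigma^2$. We seek the least $C$ for which the squared error is at most $C^2\cdot 2K\sigma^2\log(N/K)$ with high probability as $N/K\to\infty$. For IHT with a Restricted-Isometry-Property (RIP) constant $0<\delta<\delta_*=(\sqrt5-1)/2$, of any order $tK$, we construct examples that force

$$C^2\ \ge\ \Big(1+\frac1{(1-\delta)^2}\Big)\max\Big\{1,\frac1{2(1-\delta)}\Big\}.$$

This bound is exact in the limit $t\to\infty$, when the error is measured in the long run and averaged over two consecutive iterations. In that limit $C$ rises from $\sqrt2$ to about $3.21$, and then jumps to infinity at $\delta_*$. In the same limit, SP and CoSaMP have strictly larger constants for $0<\delta\le 1/2$.

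Under $\delta_{3K}<\delta_*$ alone, the long-run mean-squared error of IHT is shown to be $O\big(K\sigma^2[\log N+(\delta_*-\delta_{3K})^{-2}]\big)$. The coefficient of $\log N$ thus stays bounded up to the critical value, although the corresponding constant for adversarial noise diverges.

## I. Introduction

### A. General – Greedy-Like Denoising

Consider the measurements $y=Dx+e$. The dictionary $D\in\mathbb R^{m\times N}$ has unit-norm columns, called atoms. The vector $x$ is deterministic and $K$-sparse, and $e$ is white Gaussian noise of variance $\sigma^2$.

We study three methods for estimating $x$, all of which know $K$ and start from $\hat x^0=0$. IHT [2] iterates

$$\hat x^{\ell+1}=H_K\big(\hat x^\ell+D^*(y-D\hat x^\ell)\big),$$

where $H_K$ keeps $K$ entries of largest magnitude. SP [3] adds to its support the $K$ atoms most correlated with the residual and solves least squares on the union. It then keeps the atoms with the $K$ largest coefficients and solves least squares again on them. CoSaMP [4] adds $2K$ atoms and omits the second least-squares step.

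### B. Performance Limits – Basic Definitions

The RIP constant $\delta_L$ is the least $\delta$ such that $\big|\|Dv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for every $L$-sparse $v$. Put

$$\lambda=\sigma\sqrt{2\log(N/K)},\qquad \mathcal E=\limsup_{\ell\to\infty}\tfrac12\big(\|x-\hat x^\ell\|^2+\|x-\hat x^{\ell+1}\|^2\big).$$

Two iterations are averaged because IHT may end up alternating between two estimates.

For an algorithm $\mathcal A$ and an integer $t\ge3$, let $C_{\mathcal A}(\delta,t)$ be the infimum of the numbers $C>0$ for which

$$\mathbf P\big(\mathcal E\le C^2K\lambda^2\big)\to1$$

along every sequence of problems with $\delta_{tK}\le\delta$ and $N/K\to\infty$. This quantity is non-increasing in $t$, and we denote its limit by $C_{\mathcal A}(\delta)$. It is the best constant that any analysis can obtain from the RIP level $\delta$, whatever order $tK$ it uses.

### C. Performance Limits – Known Results

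Following the analysis of the Dantzig Selector [5], Giryes and Elad [1] showed that, after enough iterations, all three methods obey

$$\|x-\hat x\|\le C\max_{|S|=K}\|D_S^*e\|. \tag{1.1}$$

For Gaussian noise this gives a squared error of at most $C^2\cdot2(1+\alpha)K\sigma^2\log N$ with high probability, for any $\alpha>0$. Their constants are $21.41$ for SP when $\delta_{3K}\le0.139$, $34.1$ for CoSaMP when $\delta_{4K}\le0.1$, and $9$ for IHT when $\delta_{3K}\le1/\sqrt{32}$. They remarked that the last constant does not vary with $\delta_{3K}$, and their experiments found all three bounds loose.

The RIP conditions have since been relaxed [6], [7]. For IHT, Zhao and Luo [7] reached $\delta_{3K}<\delta_*$, using a sharp thresholding inequality that also follows from Shen and Li [8]. They conjectured that $\delta_*$ is optimal. Their noise coefficient grows like $(\delta_*-\delta_{3K})^{-1}$.

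Sharp constants are known when the dictionary is asymptotically an isometry on sparse vectors. The benchmark $K\lambda^2$ is asymptotically minimax for Gaussian designs with enough rows [9], [10]. The closest work to ours is that of Ndaoud [11], who attains this benchmark with a modified IHT when the RIP constant tends to zero. We know of no earlier sharp Gaussian-noise constant for these algorithms at a fixed positive RIP level.

### D. Contribution of This Paper

Define

$$\kappa^2=\max\Big\{1,\frac1{2(1-\delta)}\Big\},\qquad \Psi(\delta)=\kappa^2\Big(1+\frac1{(1-\delta)^2}\Big).$$

Our main result is

$$C_{IHT}(\delta)^2=\begin{cases}\Psi(\delta),&0<\delta<\delta_*,\\ \infty,&\delta\ge\delta_*.\end{cases}\tag{1.2}$$

The examples behind the lower bound have fixed $K$ and hold at every iteration. They therefore also limit the guarantees of [1], under any stopping rule.

The change of formula at $\delta=1/2$ comes from a second source of error. Beyond this point, two correlated false atoms can sustain each other at a level above the largest noise correlation. We construct a dictionary on which IHT, started from zero, searches for such pairs and collects them.

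We also give larger lower bounds for SP and CoSaMP when $\delta\le1/2$. Finally, we show that the coefficient of $\log N$ for IHT stays bounded up to $\delta_*$ already for RIP of order $3K$. No bound of the form (1.1) can show this.

Section II collects notation and tools. Section III proves the lower bounds and the matching upper bound. Section IV treats the critical value $\delta_*$, and Section V concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

We use the following conventions.

- Unless stated otherwise, $\sigma=1$. "With high probability" (w.h.p.) means with probability tending to one as $N/K\to\infty$.
- $G=D^*D$, $E=I-G$ and $g=D^*e$. The matrix $E$ is symmetric with zero diagonal, and $\|E_{SS}\|\le\delta_{|S|}$.
- $T$ is a fixed set of $K$ indices containing the support of $x$.
- $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $\mathbf 1_i$ is the $i$-th coordinate vector.
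- $\Pi_S$ is the orthogonal projection onto the span of the atoms in $S$.

In this notation IHT reads

$$\hat x^{\ell+1}=H_K\big(x+E(\hat x^\ell-x)+g\big).\tag{2.1}$$

The entries of the argument of $H_K$ are called the *values* of the atoms at step $\ell+1$.

A *cycle* is a pair $(z_1,z_2)$, possibly with $z_1=z_2$, in which each $z_a$ is a best $K$-term approximation of $u_a=x+E(z_{a'}-x)+g$. Here and below $a\in\{1,2\}$ and $a'=3-a$. The next proposition adapts the period-two theorem for symmetric threshold networks [12], [13].

**Proposition 2.1.** *If $\delta_{2K}<1$, the IHT iterates are bounded, and every limit point of $(\hat x^\ell,\hat x^{\ell+1})$ is a cycle.*

*Proof:* On pairs of $K$-sparse vectors, define

$$\Phi(z,z')=\tfrac12\|z\|^2+\tfrac12\|z'\|^2-\langle z,Ez'\rangle-\langle D^*y,z+z'\rangle .$$

This function is symmetric, and it is coercive by the RIP. It equals $\frac12\|z'-Ez-D^*y\|^2$ plus a function of $z$, so $\hat x^{\ell+1}$ minimizes $\Phi(\hat x^\ell,\cdot)$. Hence $\Phi(\hat x^\ell,\hat x^{\ell+1})$ decreases to a limit $\Phi_\infty$, and the iterates are bounded. Also, $\Phi(\hat x^\ell,z)\ge\Phi_\infty$ for all $\ell$ and $z$. At a limit point we obtain $\Phi(z_a,z)\ge\Phi_\infty=\Phi(z_1,z_2)$ for all $z$, which is the claim. $\square$

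It therefore suffices to bound the errors of all cycles. The corresponding strategy for fixed points appears in [14].

Given a cycle, write $z_a=(u_a)_{S_a}$, where $S_a$ indexes $K$ largest magnitudes of $u_a$, and set

$$r_a=z_a-x,\quad w_a=Er_{a'}+g,\quad \tau_a=\min_{j\in S_a}|u_{a,j}|,$$
$$A_a=T\setminus S_a,\quad F_a=S_a\setminus T,\quad U=T\cup S_1\cup S_2 .$$

Then

$$r_a=(w_a)_{T\cup S_a}-(u_a)_{A_a},\qquad \|(u_a)_{A_a}\|\le\min\big\{\sqrt K\tau_a,\ \|(w_a)_{F_a}\|\big\}.\tag{2.2}$$

The first inequality of the next proposition is that of [7], [8].

**Proposition 2.2.** *Every cycle satisfies*

$$\|r_a\|\le\frac{\|(w_a)_{T\cup S_a}\|}{\delta_*},\qquad \|r_a\|\le\frac{\delta_{3K}}{\delta_*}\|r_{a'}\|+\|g_T\|+\sqrt2\|g_{F_a}\|.$$

*Proof:* By (2.2), $\|r_a\|\le\psi(w_a)$ for the seminorm $\psi(w)=\big[(\|w_T\|+\|w_{F_a}\|)^2+\|w_{F_a}\|^2\big]^{1/2}$. The matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has norm $1/\delta_*$, so $\psi(w)\le\|w_{T\cup S_a}\|/\delta_*$. For the second inequality, use $\psi(w_a)\le\psi(Er_{a'})+\psi(g)$. $\square$

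**Proposition 2.3.** *The noise has the following properties.*

1. *W.h.p., $\|g_T\|=o(\sqrt K\lambda)$ and $\max_{|S|\le K}\|g_S\|\le(1+o(1))\sqrt K\lambda$.*
2. *Suppose $n$ atoms have pairwise correlations at most $\eta$ in magnitude, $n/M\to\infty$, and $\theta<\sqrt{1-\eta}$ is fixed. With probability tending to one, at least $M$ of them have $|g_j|\ge\theta\sqrt{2\log(n/M)}$.*
3. *If $\delta_{|S|}<1$, then $\|g_S\|^2\le2\|\Pi_Se\|^2$ and $\mathbf P(\|\Pi_Se\|^2>s)\le2^{|S|/2}e^{-s/4}$.*

*Proof:* We have $\mathbf E\|g_T\|^2=K$ and $\|g_S\|^2\le K\lambda^2+\sum_j(g_j^2-\lambda^2)_+$. The last sum has mean at most $2Ne^{-\lambda^2/2}=2K$, so Markov's inequality gives item 1.

For item 2, form $2M$ disjoint groups of $\lfloor n/(2M)\rfloor$ atoms. By Slepian's lemma [15], the maximum of $g_j$ over a group stochastically dominates $\sqrt{1-\eta}\max_j\xi_j+\sqrt\eta\,\xi_0$, where the $\xi$'s are independent standard Gaussians. Each group thus fails with probability $o(1)$. By Markov's inequality, at least half of the groups succeed with probability $1-o(1)$.

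Item 3 follows from $\|D_S\|^2\le2$ and the Chernoff bound for a chi-square variable. $\square$

Combining the three propositions, we find that if $\delta_{3K}\le\delta<\delta_*$, then w.h.p. every cycle obeys

$$\max_a\|r_a\|\le\frac{\sqrt2+o(1)}{1-\delta/\delta_*}\sqrt K\lambda.\tag{2.3}$$

## III. Limits on the Near-Oracle Performance of the Algorithms

Two of our examples consist of a bounded number of special atoms together with a *pool*. The pool atoms are orthogonal to the special ones, and their mutual coherence tends to zero. Random unit vectors achieve this with $m$ of order $\log^2N$, so these dictionaries can be highly overcomplete.

For fixed $K$ and $t$, the RIP constant of order $tK$ of the pool is $o(1)$. By Proposition 2.3 and a union bound, the following hold w.h.p.:

- All pool atoms have $|g_j|\le(1+o(1))\lambda$.
- At least $3K$ pool atoms have $|g_j|\ge(1-o(1))\lambda$.
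- The special atoms have $g_j=o(\lambda)$.

### A. A lower bound for the IHT algorithm

**Theorem 3.1.** *Let $0<\delta<\delta_*$, $t\ge3$ and $C^2<\Psi(\delta)$. There are a fixed $K$ and a sequence of problems with $N\to\infty$ and $\delta_{tK}\le\delta$ on which IHT satisfies, w.h.p.,*

$$\inf_{\ell\ge1}\|x-\hat x^\ell\|^2>C^2K\lambda^2 .$$

*Proof:* Suppose first that $\delta\le1/2$. Take $K$ even and $0<\theta<1$. The special atoms form $K/2$ mutually orthogonal pairs, with inner product $-\delta$ inside each pair. Put $x_j=\theta\lambda/(1-\delta)$ on these atoms.

Suppose $\hat x^\ell$ is supported on the pool, with entries at most $2\lambda$ in magnitude. This holds for $\ell=0$. The values at the next step are then $\theta\lambda+o(\lambda)$ on $T$ and $g_j+o(\lambda)$ on the pool. IHT therefore selects $K$ pool atoms with magnitudes $(1+o(1))\lambda$, and the hypothesis persists.

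The squared error is $\big(1+\theta^2/(1-\delta)^2+o(1)\big)K\lambda^2$, uniformly in $\ell\ge1$. Taking $\theta$ close to $1$ proves this case. The case $\delta>1/2$ is proved in Appendix A. $\square$

### B. A matching upper bound for the IHT algorithm

The idea is that the selected atoms split into two parts. The first part has so few possible locations that it carries almost no noise. The second consists of small, nearly non-interacting clusters, each with noise energy at most about $\lambda^2$. The next lemma describes one such cluster, in units of $\lambda$.

**Lemma 3.2.** *Let $E$ be a symmetric matrix with zero diagonal and $\|E\|\le\delta<\delta_*$, and let $G=I-E$. Suppose that $\langle v,g\rangle^2\le\langle v,Gv\rangle$ for all $v$, and that*

$$f_a=(Ef_{a'}+g)_{S_a},\qquad |f_{a,j}|\ge1\ \text{ for } j\in S_a\qquad(a=1,2).$$

*Then one of the following holds:*

*(i) All entries of $f_1$ and $f_2$ have magnitude at most $1$.*

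*(ii) $\delta>1/2$, $|S_1|=|S_2|\ge1$, and $\|f_1\|^2+\|f_2\|^2\le2\kappa^2|S_1|$.*

*Proof:* The hypothesis on $g$ gives $|g_j|\le1$, so (i) holds if either set is empty.

Suppose next that $S_a=\{i\}\subseteq S_{a'}$. Then $f_{a',i}=g_i$, and so $|g_i|=1$. The positive semidefinite form $G-gg^*$ vanishes at $\mathbf 1_i$, which forces $g=g_iG\mathbf 1_i$. Thus $f_1=f_2=g_i\mathbf 1_i$ solves the linear system. The solution is unique because $\|E\|<1$, so (i) holds.

In the remaining cases, put

$$s=\tfrac12(f_1+f_2),\quad d=\tfrac12(f_1-f_2),\quad h=\langle s,Gs\rangle^{1/2},\quad \beta=1-\delta>0.38 .$$

Averaging the two identities $\|f_a\|^2=\langle f_a,Ef_{a'}+g\rangle$ gives

$$h^2+\langle d,(I+E)d\rangle=\langle s,g\rangle\le h.$$

With $n=|S_1|+|S_2|$ and $q=|S_1\triangle S_2|$, it follows that

$$\frac{\beta n}2\le\frac\beta2\big(\|f_1\|^2+\|f_2\|^2\big)\le h\le1,\qquad \frac{\beta q}4\le h(1-h).\tag{3.1}$$

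So $n\le5$ and $q\le2$, and these two numbers have the same parity. The case $(n,q)=(5,1)$ requires $h>0.95$ and $h(1-h)>0.095$, which is impossible. The case $(4,2)$ requires $h>0.76$ and $h(1-h)>0.19$, which is also impossible. The cases $(2,0)$ and $(3,1)$ were treated above.

For $(4,0)$, (3.1) gives $\|f_1\|^2+\|f_2\|^2\le2/\beta$. For $(2,2)$, the sets are distinct singletons, and $v=f_1+f_2$ satisfies $Gv=g$ on its support. Hence $\langle v,Gv\rangle=\langle v,g\rangle\le\langle v,Gv\rangle^{1/2}$, and $\|v\|^2\le1/\beta$.

In both cases the non-zero entries have mean square at most $1/(2\beta)$. This is (ii) when $\delta>1/2$. Otherwise it forces all their magnitudes to equal $1$, which is (i). $\square$

**Theorem 3.3.** *Let $0<\delta<\delta_*$ and $C^2>\Psi(\delta)$. There is an integer $t=t(\delta,C)$ such that, if $\delta_{tK}\le\delta$ and $N/K\to\infty$, IHT satisfies $\mathcal E\le C^2K\lambda^2$ w.h.p. If $\delta\le1/2$, the same bound holds for $\limsup_\ell\|x-\hat x^\ell\|^2$.*

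*Proof:* Appendix B reduces the theorem to Lemma 3.2. $\square$

Theorems 3.1 and 3.3 give the first line of (1.2). Theorem 3.3 allows $K$ to grow with $N$, and it places no condition on the magnitudes of the entries of $x$.

### C. A lower bound for the SP and CoSaMP algorithms

These methods can lose a true atom in two ways: by not selecting it, or by pruning it after the least-squares step. The next example uses both.

**Theorem 3.4.** *Let $0<\delta<1$, $t\ge3$ and*

$$C^2<1+\frac{1+\delta/5}{(1-\delta)^2}.$$

*Then the conclusion of Theorem 3.1 holds for SP and for CoSaMP. In particular, $C_{SP}(\delta)$ and $C_{CoSaMP}(\delta)$ both exceed $C_{IHT}(\delta)$ for $0<\delta\le1/2$.*

*Proof:* Fix $0<\mu<\delta$, $\gamma=1+3\mu/5$ and $1/\gamma<\theta<1$. Take $K\equiv1\pmod4$. Form $(K-1)/4$ mutually orthogonal blocks of four atoms, each with Gram matrix

$$I-\mu R\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad R=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}.$$

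This matrix has unit diagonal and eigenvalues $1\pm\mu$. Let $G^0$ be the Gram matrix of all the blocks, and define $x^0$ by requiring $G^0x^0=\theta\lambda(1,1,\gamma,\gamma)$ on each block.

Since $(I-\mu R)^{-1}=(I+\mu R)/(1-\mu^2)$, the mean square of the entries of $x^0$ is

$$\theta^2\lambda^2\,\frac{1+2.2\mu+1.42\mu^2+0.384\mu^3+0.18\mu^4}{(1-\mu^2)^2}\ \ge\ \theta^2\lambda^2\,\frac{1+\mu/5}{(1-\mu)^2}.\tag{3.2}$$

Add one more special atom, indexed $0$, with $G_{0j}=-(G^0x^0)_j/(N\lambda)$ for each block atom $j$. Put $x=x^0+N\lambda\mathbf 1_0$, and complete the dictionary with a pool. For large $N$ we have $\delta_{tK}\le\delta$.

By construction, $Gx$ vanishes on the blocks. The first iterate of either algorithm therefore has the following form: atom $0$ has coefficient $x_0+o(\lambda)$, and the other $K-1$ atoms lie in the pool and have magnitudes $(1+o(1))\lambda$.

For an iterate of this form, the residual correlations on each block are $\theta\lambda(1,1,\gamma,\gamma)+o(\lambda)$. Since $\theta<1<\theta\gamma$, the newly added atoms are the last two of each block, together with pool atoms that have $|g_j|=(1+o(1))\lambda$.

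The last two atoms of a block have inner product $\gamma-1$. Least squares thus gives them the coefficient $\theta\lambda+o(\lambda)$. It gives $g_j+o(\lambda)$ to the pool atoms and $x_0+o(\lambda)$ to atom $0$. Pruning removes every block atom, so the next iterate has the same form. The $o(\lambda)$ terms do not accumulate, since the coefficients are recomputed from $y$ at each step.

The squared error is thus at least $(K-1)\lambda^2\big(1+\theta^2(1+\mu/5)/(1-\mu)^2-o(1)\big)$ at every step. It remains to take $K$ large, $\mu$ close to $\delta$ and $\theta$ close to $1$. $\square$

Table I evaluates the bounds under the hypotheses of [1].

| Alg. | RIP condition in [1] | Constant in [1] | Lower bound | Long-run upper bound from (2.3) |
|---|---|---|---|---|
| SP | $\delta_{3K}\le0.139$ | $21.41$ | $1.544$ | – |
| CoSaMP | $\delta_{4K}\le0.1$ | $34.1$ | $1.503$ | – |
| IHT | $\delta_{3K}\le1/\sqrt{32}$ | $9$ | $1.573$ | $1.981$ |

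*Table I: Limits on the near-oracle constants as $N/K\to\infty$.*

Two points follow.

1. None of the three methods can have a constant below $\sqrt2$, however small the RIP level is.
2. The advantage of IHT in the bounds of [1] reflects a real difference between the methods, at least for high-order RIP and $\delta\le1/2$.

## IV. Extension to the Critical RIP Level

We first complete (1.2), and show that the constant in (1.1) must diverge at $\delta_*$.

**Proposition 4.1.** *For every $t\ge3$ and $\delta\ge\delta_*$, we have $C_{IHT}(\delta,t)=\infty$. For $1/2<\delta<\delta_*$, any constant for which IHT satisfies (1.1) for all noise vectors, whenever $\delta_{tK}\le\delta$, is at least $1/(2(\delta_*-\delta))$.*

*Proof:* We may assume $\delta\le\delta_*$. Let $K=2$. Take the atoms orthonormal except for $G_{01}=-1/M$ and $G_{12}=\mu>0$, where $M$ is large and $\mu^2+M^{-2}=\delta^2$. Then $\|E\|=\delta$. Let $x=M\mathbf 1_0+\mathbf 1_1$, so that $Gx=(M-1/M)\mathbf 1_0+\mu\mathbf 1_2$.

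If $\|g\|_\infty<\mu/2$, the first iterate is supported on $\{0,2\}$, and its error is at least $1$. It is a fixed point if the next value of atom $1$ is smaller than that of atom $2$, that is, if

$$|1-\delta^2+g_1+g_0/M-\mu g_2|<\mu+g_2.\tag{4.1}$$

For $\delta=\delta_*$, take $M=N$ and $\sigma=1/N$. Then $1-\delta^2-\mu=o(\sigma)$, so (4.1) holds with probability tending to $1/2$, while $K\lambda^2\to0$.

For $\delta<\delta_*$, choose $e$ so that $g=2(\delta_*-\delta)\mathbf 1_2$. Then (4.1) holds for large $M$, because

$$1-\delta-\delta^2=(\delta_*-\delta)(1+\delta_*+\delta)<2(\delta_*-\delta)(1+\delta).\qquad\square$$

For Gaussian noise, this divergence does not multiply the logarithm.

**Theorem 4.2.** *There is an absolute constant $c$ such that, if $N\ge3K$ and $\delta_{3K}\le\delta<\delta_*$, IHT satisfies*

$$\mathbf E\limsup_{\ell\to\infty}\|x-\hat x^\ell\|^2\le cK\sigma^2\Big(\log N+\frac1{(\delta_*-\delta)^2}\Big).$$

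*Proof:* For $A\subseteq T$, let $Z(A)$ index $K$ largest magnitudes of $Ex_A$ outside $T$. These sets do not depend on the noise. Put $\nu=\max_A\|g_{T\cup Z(A)}\|$. Appendix C shows that every cycle satisfies

$$\max_a\|r_a\|=O\Big(\sqrt K\|g\|_\infty+\frac{\nu}{\delta_*-\delta}\Big),\tag{4.2}$$

with an absolute implied constant. There are only $2^K$ sets $A$, so item 3 of Proposition 2.3 gives $\mathbf E\nu^2=O(K)$. Also, $\mathbf E\|g\|_\infty^2=O(\log N)$. Proposition 2.1 completes the proof. $\square$

## V. Conclusion

We have determined the asymptotic near-oracle constant of IHT under high-order RIP, for the long-run error averaged over two iterations. It changes form at $\delta=1/2$ and remains below $3.21$ until it becomes infinite at $\delta_*$. For RIP of order $3K$ we have obtained two-sided bounds, and shown that the coefficient of $\log N$ stays bounded.

The exact constant at order $3K$ remains open, as do the exact constants of SP and CoSaMP. Our example for $\delta>1/2$ uses a square dictionary and one extremely large coefficient, and we do not know whether these features are necessary.

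## Appendix A: Proof of Theorem 3.1 for $\delta>1/2$

Fix $1/2<\mu<\delta$, an odd $K\ge5$, and

$$1<\theta_0<\theta<\theta_1<(2(1-\mu))^{-1/2}.$$

Let $n\to\infty$, $p=\lceil\log^2n\rceil$ and $L=np$. The first $L$ steps are divided into $n$ *rounds* of $p$ steps each. The dictionary will have $N=2n+2K+L-2$ atoms, so $\lambda^2\sim2\log n$.

**The ordinary atoms.** There are three kinds, and they are mutually orthogonal except inside the stated pairs.

- There are $K-3$ *hidden* atoms, in pairs with inner product $-\mu$. They have $x_j=\theta_0\lambda/(1-\mu)$.
- There are $K$ *fillers*. Two of them have $x_j=\theta\lambda$, and the others have $x_j=0$.
- There are $n$ *test pairs*, each with inner product $-\mu$. They have $x_j=0$.

We want to add an input $h^\ell$ to the values of these atoms at step $\ell$. For $1\le\ell\le L$, the input is $\theta\lambda$ on each filler with $x_j=0$. At the first step of round $k$, it is also $10\lambda$ on the first atom of the $k$-th test pair. All other inputs are zero.

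**The clock.** The inputs are produced by further atoms $c_0,\dots,c_L$. For a large $M$, put $M_\ell=M^{3^{L-\ell}}$. Let $x_{c_0}=-M_0$, with $x$ zero on the other clock atoms, so that $x$ is $K$-sparse. Set symmetrically

$$E_{c_\ell,c_{\ell+1}}=M_{\ell+1}/M_\ell,\qquad E_{j,c_\ell}=h_j^{\ell+1}/M_\ell\quad(j\text{ ordinary}),$$

and let all other entries of $E$ involving the clock vanish. Take $D=G^{1/2}$.

For fixed $n$ and $M\to\infty$, all clock couplings tend to zero. Hence $\|E\|\to\mu<\delta$. For each $e$, the vector $g$ tends to that of the uncoupled dictionary.

Suppose that at time $\ell\le L$ the error $\hat x^\ell-x$ equals $M_\ell\mathbf 1_{c_\ell}$ plus a vector bounded independently of $M$. This holds at $\ell=0$. Then (2.1) gives the following values at step $\ell+1$, as $M\to\infty$:

- Atom $c_0$ has value $-M_0+O(1)$.
- Atom $c_{\ell+1}$, if it exists, has value $M_{\ell+1}+O(1)$.
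- Every other clock atom has value $g_j+o(1)$.
- Each ordinary atom has its uncoupled value, plus $h_j^{\ell+1}+o(1)$.

Here we used the fact that the backward term $M_\ell^2/M_{\ell-1}$ tends to zero. After time $L$, a bounded error gives the same description with no input and no moving clock atom.

The analysis below shows inductively that the ordinary values stay bounded and that the other clock atoms are never selected. So the clock occupies two places at steps $1,\dots,L$, and one place afterwards.

We carry out that analysis without the $o(1)$ terms. They are uniform in time, and they are amplified by a factor of at most $1/(1-\mu)$. Every comparison that we use has a margin independent of $M$. The conclusion therefore holds for all large $M$, for each $e$ in the good event defined next. We finally choose $M=M(n)$ so large that at most $1/n$ is lost in probability.

**The good event.** Let $\varphi$ be the maximum of $\theta\lambda+g_j$ over the fillers. On each test pair $\{j,j'\}$, define $s$ by

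$$s_j=g_j+\mu s_{j'},\qquad s_{j'}=g_{j'}+\mu s_j .$$

These vectors are independent of each other and of $\varphi$. Each has density proportional to $\exp\big(-\frac12(s_j^2+s_{j'}^2-2\mu s_js_{j'})\big)$. It therefore lies in $[\theta_1\lambda,\theta_1\lambda+1]^2$ with probability $n^{-2(1-\mu)\theta_1^2+o(1)}$, and $2(1-\mu)\theta_1^2<1$.

Consequently, w.h.p. as $n\to\infty$:

- $\|g\|_\infty\le(1+o(1))\lambda$, and $g_j=o(\lambda)$ on the hidden atoms and the fillers.
- At least $K$ test pairs have $\min(s_j,s_{j'})>\varphi$.
- Every test atom has $\big||s_j|-\varphi\big|>n^{-2}$.

**Tokens.** During the first $L$ steps, all $K$ fillers have value $\theta\lambda+o(\lambda)$. The hidden atoms have value $\theta_0\lambda+o(\lambda)$, so they are not selected. Neither is any atom whose value is merely $g_j$.

We say that the input $10\lambda$ creates a *token* on its test pair. If the atom holding a token is selected, the token moves to the partner atom for the next step. Otherwise it disappears. A test atom with no token has value $g_j$.

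A token of age $i$, located at atom $j$, has value $s_j+\mu^iI_0$. Here $I_0\in(0,12\lambda)$ depends only on the pair, since $|s_j|\le3\lambda$. From age $p-2$ onwards, the value is within $n^{-2}/2$ of $s_j$. Call a token *strong* if its pair has $\min(|s_j|,|s_{j'}|)>\varphi$.

There are $K-2$ places for ordinary atoms. If a round ends with $K-2$ tokens, then all of them beat the best filler in each of its last two steps, so all of them are strong. Each round therefore starts in one of two situations.

1. *There are at most $K-3$ tokens.* Then at most $K-2$ tokens compete, and any token whose magnitude exceeds $\varphi$ is selected. All the old strong tokens survive the round. So does the new one, if its pair has $\min(s_j,s_{j'})>\varphi$.
2. *There are $K-2$ tokens, all strong.* At most one of them is displaced at the first step. After that at most $K-2$ tokens compete, so at least $K-3$ strong tokens survive.

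At least $K$ pairs have $\min(s_j,s_{j'})>\varphi$, so the last round ends with at least $K-3$ strong tokens. By the observation above, every remaining token is then strong.

After step $L$, the atoms with magnitude at least $\theta\lambda-o(\lambda)$ are exactly $c_0$, the two fillers with $x_j\ne0$, and the atoms holding tokens. There are at least $K$ of them, so nothing else is selected, and at least $K-3$ tokens are kept. By induction this holds forever. Hence, for $\ell>L$,

$$\|x-\hat x^\ell\|^2\ge(K-3)\,\theta_0^2\lambda^2\Big(1+\frac1{(1-\mu)^2}\Big).$$

For $\ell\le L$ the error has norm at least $M/2$. Taking $K$ large, $\mu$ close to $\delta$ and $\theta_0$ close to $(2(1-\mu))^{-1/2}$ finishes the proof. $\square$

## Appendix B: Proof of Theorem 3.3

Fix a small $\varepsilon<1/9$, and put $\eta=\varepsilon^3/4$ and $\Delta=\lceil\eta^{-2}\rceil$. Constants in $O(\cdot)$ depend only on $\delta$. Constants written $c_\varepsilon$ may also depend on $\varepsilon$, but not on $t$. We take $t$ large in terms of $\varepsilon$ and $\delta$.

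Join two atoms by an edge if $|E_{ij}|>\eta$. By the RIP, this graph has degree at most $\Delta$. Write $E=E^s+E^w$, where $E^s$ contains the entries on the edges, so that $\|E^s\|\le\Delta$. Define

$$B(r)=\big\{j:\ |(E^wr)_j|>\varepsilon\|r\|/\sqrt K\big\}.$$

The splitting of a support into components of such a graph is borrowed from graphlet screening [16]. The random rounding in the next lemma is a form of Maurey's empirical method [17].

**Lemma B.1.** *W.h.p. the following holds for all $U\supseteq T$ with $|U|\le3K$, and all $r$ supported on $U$. The union $V(U,r)$ of the components of $U$ that meet $T\cup B(r)$ satisfies $\|g_{V(U,r)}\|^2=O(\varepsilon K\lambda^2)$.*

*Proof:* We count the possible sets. Put $\gamma=\varepsilon^5/8$. For an integer vector $v$ with $\|v\|^2\le9\varepsilon K$, define

$$Y_j=(E^wv)_j,\qquad Y_j'=\sum_i(E^w_{ji})^2|v_i|,$$
$$\Lambda(v)=\{j:\ |Y_j|\ge\varepsilon^2/2\ \text{ or }\ Y'_j\ge\gamma\}.$$

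Over any $(t-1)K$ indices, the RIP gives $\sum Y_j^2\le(\Delta+1)^2K$ and $\sum Y_j'\le K$. For large $t$, it follows that $|\Lambda(v)|\le c_\varepsilon K$.

We claim that some such $\Lambda(v)$ contains all but $9\varepsilon K$ elements of $U\cap B(r)$. This is trivial for $r=0$, so scale $r$ to have $\|r\|^2=K$. Round each $\varepsilon r_i$, independently and without bias, to an adjacent integer $v_i$. Then

$$\mathbf E|v_i|=\varepsilon|r_i|,\qquad \operatorname{Var}v_i=\operatorname{Var}|v_i|\le\varepsilon|r_i|,\qquad \mathbf E\|v\|^2\le3\varepsilon K .$$

Take $j\in B(r)$ and put $b=\mathbf EY_j'$. We have $|\mathbf EY_j|>\varepsilon^2$, $\operatorname{Var}Y_j\le b$ and $\operatorname{Var}Y'_j\le\eta^2b$. Chebyshev's inequality gives

$$\mathbf P(|Y_j|<\varepsilon^2/2)\le8\gamma/\varepsilon^4=\varepsilon\quad\text{if } b\le2\gamma,$$
$$\mathbf P(Y_j'<\gamma)\le2\eta^2/\gamma=\varepsilon\quad\text{if } b>2\gamma .$$

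So the expected number of missed elements is at most $3\varepsilon K$. By Markov's inequality, with probability at least $1/3$ both this number and $\|v\|^2$ are at most $9\varepsilon K$. This proves the claim.

The set $T\cup(U\cap B(r))$ is thus specified by $v$, a subset of $\Lambda(v)$, and at most $k=\lfloor9\varepsilon K\rfloor$ further atoms. The first and last of these each have at most $\binom{2N+k}{k}$ choices. Exploring the components from this set, one atom at a time, adds at most $2^{3K\Delta}$ choices.

The logarithm of the number of sets $V(U,r)$ is therefore at most $18\varepsilon K\log(N/K)+c_\varepsilon K$. Item 3 of Proposition 2.3 with $s=38\varepsilon K\lambda^2$, and a union bound, complete the proof. $\square$

Call a connected set $W$ with $|W|\le3K$ *exceptional* if $\|\Pi_We\|^2>(1+\varepsilon|W|)\lambda^2$.

**Lemma B.2.** *W.h.p., the sum of $\|\Pi_We\|^2$ over all exceptional sets is at most $K$.*

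*Proof:* There are at most $N2^{\Delta k}$ connected sets of size $k$. Put $\beta=1/(1+\varepsilon/2)$, so that $\beta(1+\varepsilon k)\ge1+\varepsilon k/3$. Since $\mathbf E\big[\chi_k^2e^{\beta\chi_k^2/2}\big]=k(1-\beta)^{-k/2-1}$, the expected sum is at most

$$\sum_{k\ge1}N2^{\Delta k}\,k(1-\beta)^{-k/2-1}(K/N)^{1+\varepsilon k/3}=o(K).$$

Markov's inequality gives the result. $\square$

We now work on the events of these two lemmas, of (2.3), and of Step 1 below. Consider any cycle.

**Step 1: the thresholds are not small.** The graph has an independent set of size at least $N/(\Delta+1)$. By item 2 of Proposition 2.3, w.h.p. the number of atoms with $|g_j|\ge(1-\varepsilon)\lambda$ exceeds any prescribed multiple of $K$. By (2.3) and the RIP, at most $c_\varepsilon K$ entries of $Er_{a'}$ exceed $\varepsilon\lambda$ in magnitude. Hence

$$\tau_a\ge(1-2\varepsilon)\lambda.\tag{B.1}$$

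**Step 2: splitting the support.** Let $V$ be the union of the components of $U$ that meet $T\cup B(r_1)\cup B(r_2)$, are exceptional, or have more than $1/\varepsilon$ atoms. A non-exceptional component $W$ of the last kind has $\|g_W\|^2\le4\varepsilon|W|\lambda^2$. Together with the lemmas, this gives

$$\|g_V\|=O(\sqrt{\varepsilon K}\lambda).\tag{B.2}$$

Call the other components *free*, and let $Q=U\setminus V$ be their union.

**Step 3: the free components.** Let $W$ be free, and put $f_a=(r_a)_W$ and $\rho^2=\|f_1\|^2+\|f_2\|^2$. No edge joins $W$ to the rest of $U$, so

$$f_a=(Ef_{a'}+g+\xi_a)_{S_a\cap W},\qquad \xi_a=(E^wr_{a'}-E^wf_{a'})_W .$$

Every atom of $W$ lies in $S_1\cup S_2$, so (B.1) gives $\rho\ge\sqrt{|W|}\lambda/2$. The entries of $E^wr_{a'}$ on $W$ are $O(\varepsilon\lambda)$, and $\|E^w_{WW}\|\le\eta|W|\le\varepsilon$. Thus $\|\xi_a\|=O(\varepsilon\rho)$.

It follows that $\rho\le\delta\rho+\sqrt2\|g_W\|+O(\varepsilon\rho)$. Since $W$ is not exceptional and $|W|\le1/\varepsilon$, for small $\varepsilon$ we get

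$$\rho=O(\|g_W\|)=O(\lambda),\qquad |W|=O(1).\tag{B.3}$$

In particular, every $v$ supported on $W$ satisfies $\langle v,g\rangle^2\le(1+O(\varepsilon))\lambda^2\langle v,Gv\rangle$.

Fix $\omega>0$. If $\varepsilon$ is small enough in terms of $\omega$ and $\delta$, then every free component is of one of two types:

(i) All entries of $f_1$ and $f_2$ have magnitude at most $(1+\omega)\lambda$.

(ii) $\delta>1/2$, $|S_1\cap W|=|S_2\cap W|\ge1$, and $\rho^2\le2(\kappa+\omega)^2\lambda^2|S_1\cap W|$.

Otherwise, take counterexamples with $\varepsilon\to0$ and divide the vectors by $\lambda$. Their dimensions and entries are bounded. A subsequence with fixed dimension and fixed supports then converges to a counterexample to Lemma 3.2.

Summing over the free components gives

$$\tfrac12\big(\|(r_1)_Q\|^2+\|(r_2)_Q\|^2\big)\le(\kappa+\omega)^2K\lambda^2.\tag{B.4}$$

**Step 4: the free components barely affect $V$.** Put $h=(E(r_a)_Q)_V$. No edge joins $V$ to $Q$, so

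$$\|h\|^2=\langle(Eh)_Q,r_a\rangle,\qquad (Eh)_Q=(E^wh)_Q .$$

The indices of $Q\setminus B(h)$ contribute at most $\sqrt3\,\varepsilon\|h\|\|r_a\|$ to this inner product. By the RIP and (B.3), those of $Q\cap B(h)$ contribute $O(\|h\|\,\|g_{V(U,h)}\|)$. Lemma B.1 holds for all vectors simultaneously, so it applies to $h$. We conclude that $\|h\|=O(\sqrt{\varepsilon K}\lambda)$.

**Step 5: the error on $V$.** Put $b_a=\|(r_a)_V\|$. Step 4 and (B.2) give $\|(w_a)_V\|\le\delta b_{a'}+\zeta$, where $\zeta=O(\sqrt{\varepsilon K}\lambda)$. Since $T\subseteq V$, (2.2) and Proposition 2.2 yield

$$b_a\le\delta b_{a'}+\sqrt K\tau_a+\zeta,\qquad\text{and}\qquad b_a\le\frac{\delta b_{a'}+\zeta}{\delta_*}\ \text{ if } S_a\subseteq V.\tag{B.5}$$

If some free component is of type (ii), then $\tau_1^2+\tau_2^2\le2(\kappa+\omega)^2\lambda^2$. The first inequality of (B.5) gives

$$\Big(\frac{b_1^2+b_2^2}2\Big)^{1/2}\le\frac{(\kappa+\omega)\sqrt K\lambda}{1-\delta}+O(\zeta).\tag{B.6}$$

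Otherwise all free components are of type (i). Choose $a$ with $b_a\ge b_{a'}$. If $S_a$ meets $Q$, then $\tau_a\le(1+\omega)\lambda$, and so $b_a\le((1+\omega)\sqrt K\lambda+\zeta)/(1-\delta)$. If it does not, then $b_a\le\zeta/(\delta_*-\delta)$. So (B.6) holds here too, even with $\max_ab_a$ on the left.

Adding (B.4) to the square of (B.6), and taking $\omega$ and then $\varepsilon$ small, gives $\frac12(\|r_1\|^2+\|r_2\|^2)\le C^2K\lambda^2$. For $\delta\le1/2$ only type (i) occurs, and the bounds hold for each $a$ separately. Proposition 2.1 finishes the proof. $\square$

## Appendix C: Proof of Inequality (4.2)

Implied constants in this appendix are absolute. Put $R=\max_a\|r_a\|$, and let $M$ be a large absolute constant.

Suppose first that $\tau_a\le M\|g\|_\infty$ for some $a$. Then (2.2) gives $\|r_a\|\le\delta_*\|r_{a'}\|+O(M\sqrt K\|g\|_\infty)$. Proposition 2.2 gives $\|r_{a'}\|\le\|r_a\|+O(\sqrt K\|g\|_\infty)$. Together these prove (4.2).

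Assume from now on that $\tau_1,\tau_2>M\|g\|_\infty$. We will show that the false part of the cycle is then concentrated on the sets $Z(A_1)$ and $Z(A_2)$.

Restrict all vectors to $U$, and write $\bar E=E_{UU}$. The quadratic form $q(v)=\delta_*^2\|v\|^2-\|\bar Ev\|^2$ is positive semidefinite. Diagonalizing $\bar E$ shows that

$$(\delta_*^2-\delta^2)\|v\|^2\le q(v)\le\|v\|^2,\qquad q(\bar Ev)\le q(v),\qquad\|\bar E^2v-\delta_*^2v\|^2\le q(v).\tag{C.1}$$

Put $p_a=x_{A_a}$, $f_a=(w_a)_{F_a}$ and $\Gamma_a=\|w_a\|^2-\delta_*^2\|r_a\|^2$. By (2.2), $\|f_a\|\ge\|p_a+(w_a)_{A_a}\|$. Using $\delta_*^2=1-\delta_*$ and completing the square, we get

$$\Gamma_a\ \ge\ \delta_*\|(w_a)_{U\setminus(A_a\cup F_a)}\|^2+\delta_*^{-1}\|(w_a)_{A_a}+\delta_*^2p_a\|^2.\tag{C.2}$$

Define $X\ge0$ by $X^2=\sum_a(\Gamma_a+q(r_a))$, and put $Y=X+\|g_U\|$. Since $\bar Er_{a'}=w_a-g_U$,

$$X^2=\sum_a\big(\|w_a\|^2-\|w_a-g_U\|^2\big)\le2\langle w_1+w_2,g_U\rangle.\tag{C.3}$$

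Write $\approx$ for equality up to a vector of norm $O(Y)$. By (C.2),

$$r_a\approx f_a-p_a,\qquad \bar Er_{a'}\approx w_a\approx f_a-\delta_*^2p_a .$$

Subtracting gives $\delta_*p_a\approx\bar Er_{a'}-r_a$. By (C.1), it follows that $q(p_a)=O(Y^2)$, and also that

$$\delta_*\bar Ep_a\approx\delta_*^2r_{a'}-\bar Er_a\approx-\delta_*f_{a'}.$$

Let $h=Ep_a$, now taken on all atoms, and abbreviate $F=F_{a'}$ and $Z=Z(A_a)$. We have just shown that $h_U\approx-f_{a'}$. The definition of $Z$, followed by the RIP on $T\cup F\cup Z$, gives

$$\|h_{F\setminus Z}\|^2\le\|h_{Z\setminus F}\|^2\le\delta_*^2\|p_a\|^2-\|h_F\|^2=q(p_a)+\|h_{U\setminus F}\|^2=O(Y^2).$$

Hence $\|(f_{a'})_{F\setminus Z}\|=O(Y)$.

Put $J=U\setminus(T\cup Z(A_1)\cup Z(A_2))$. The last bound shows that $\|(w_a)_J\|=O(Y)$ for both values of $a$. Every $j\in J$ lies in some $F_a$, where $|w_{a,j}|\ge\tau_a>M|g_j|$. Therefore $\|g_J\|=O(Y/M)$.

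On the remaining indices, $\|g_{U\setminus J}\|\le2\nu$ and $\|(w_a)_{U\setminus J}\|\le R+2\nu$. For large $M$ we obtain $Y=O(X+\nu)$, and (C.3) becomes

$$X^2=O(\nu R+\nu^2)+O\big((X^2+\nu^2)/M\big).$$

Absorbing the last term gives $X^2=O(\nu R+\nu^2)$. On the other hand, (C.1) gives $X^2\ge\delta_*(\delta_*-\delta)R^2$. Thus $R=O(\nu/(\delta_*-\delta))$, as required. $\square$
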